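\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ii}{{\rm i}}
\newcommand{\F}{{\rm F}}
\begin{document}

\title{Size-independent reduction and a second-order barrier for stable positive network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many connected clusters are needed to approximate a stable positive network, with relative $H^2$ error $\epsilon$, by a positive model on the quotient graph. Using the graph minor theorem, we bound this number for every weakly connected directed network in terms of $\epsilon$, the numbers of inputs and outputs, and a time--bandwidth product of the impulse response. The bound is not explicit, but it is independent of the size and the graph of the network. We then show that preserving the graph can be exponentially expensive. For a finely discretized heat-conducting bar with two ports, every such model with $r$ clusters has error at least a constant times $r^{-2}$, whereas $O(\log^2(1/\epsilon))$ unconstrained states suffice. The exponent is sharp: for undirected trees with $k\geq2$ collocated ports and a fixed, sufficiently large bound on the time--bandwidth product, the worst-case number of clusters for small $\epsilon$ is $k\epsilon^{-1/2}$ up to logarithmic factors.
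\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{A}{ reduced} model of a positive network is easiest to interpret when it is again positive and its nodes stand for regions of the original graph. Clustering methods produce models of this kind by aggregation \cite{survey,ishizaki}. Their accuracy can be improved by keeping only the quotient graph and optimizing its weights. This was done for diffusively coupled networks in \cite{cheng}, and for stable positive networks by Misawa and Sato \cite{misawa} and by Sato \cite{sato}, whose reconstruction problem is our starting point.

These methods search locally on a given clustering. Likewise, the error bounds in \cite{ishizaki,leiter} assess a clustering or projection after it has been chosen. They do not tell us whether a small and accurate model on a quotient graph exists, or what is lost by insisting on one.

The closest existence results that we know are static. Terminal distances of an undirected graph are preserved by a reweighted minor of bounded size \cite{knz}, and Li and Schild \cite{li} showed that the $k$-terminal response of a resistor network is approximated by a reweighted minor with $O(k\epsilon^{-2}\log k)$ edges. Their martingale argument uses a symmetric Laplacian at a single frequency. For dynamics, three-point difference schemes can approximate the impedance at \emph{one} end of a line exponentially fast \cite{druskin}, which suggests that keeping the graph might cost little.

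This paper makes three contributions.
\begin{itemize}
\item[(i)] We prove that the number of connected clusters needed for a given relative $H^2$ error is bounded in terms of the numbers of inputs and outputs and a time--bandwidth product (Theorem \ref{Thm1}). The graph may be any weakly connected directed graph. For suitably bounded families, the reduced model can also be kept Laplacian, a requirement left for future work in \cite{sato}. These are existence results, and the bound is not explicit.
\item[(ii)] We prove a second-order barrier for a bar with \emph{two} ports (Theorem \ref{Thm2}). When $r$ is at most half the number of edges, no connected clustering and no choice of weights gives an error below a constant times $r^{-2}$. The same holds for undirected two-port models with $r$ nodes on any graph. Thus the required order is exponentially larger than without constraints, even at the global optimum.
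\item[(iii)] We give an explicit construction that attains the rate $r^{-2}$, up to logarithms, for undirected networks with collocated ports, boundedly many independent cycles, and bounded time--bandwidth product (Theorem \ref{Thm3}). On trees its dependence on the number of ports is also optimal. With one port, a polylogarithmic order suffices on every graph.
\end{itemize}

Section \ref{Sec2} recalls the reconstruction problem, and Section \ref{Sec3} states the results. Section \ref{Sec4} proves the existence theorem and the lower bounds. Section \ref{Sec5} presents and analyzes the construction, and Section \ref{Sec6} lists what remains open.

{\it Notation:} We write $\|\cdot\|_\F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\preceq$ for the semidefinite order, and $\ii$ for the imaginary unit. For a stable transfer function $G$ with impulse response $g$,
\[
\|G\|_{H^2}^2=\frac1{2\pi}\int_{\mathbb R}\|G(\ii\omega)\|_\F^2\,d\omega=\int_0^\infty\|g(t)\|_\F^2\,dt .
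\]
The Cauchy--Schwarz inequality gives
\begin{align}
\|G(s)\|_\F\leq (2\,{\rm Re}\,s)^{-1/2}\|G\|_{H^2}\quad({\rm Re}\,s>0).\label{point}
\end{align}
The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants only.

\section{Preliminaries}\label{Sec2}

\subsection{Assumptions}

Let $\Sigma=(A,B,C)$ denote the system
\[
\dot x=Ax+Bu,\qquad y=Cx
\]
with $n$ states, $m$ inputs, and $p$ outputs. As in \cite{sato}, it is an \emph{asymptotically stable positive network} (ASPN) if $A$ is Hurwitz and Metzler and $B,C$ are nonnegative. Its graph has an arc $j\to i$ when $i\neq j$ and $A_{ij}>0$. Put $G(s):=C(sI-A)^{-1}B$ and $g(t):=Ce^{At}B$. Every \emph{original} network is assumed to be weakly connected and to have $G\neq0$.

We measure the range of time scales of $\Sigma$ by the \emph{time--bandwidth product} $\Theta(\Sigma):=\tau\beta$, where
\begin{align*}
\tau&:=\|G\|_{H^2}^{-2}\int_0^\infty t^{1/2}\|g(t)\|_\F^2\,dt,\\
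\beta&:=\|G\|_{H^2}^{-2}\,\frac1{2\pi}\int_{\mathbb R}|\omega|^{1/2}\|G(\ii\omega)\|_\F^2\,d\omega .
\end{align*}
It is finite and depends only on $G$. Multiplying $A$ and $B$ by positive scalars leaves $\Theta$ unchanged and allows us to \emph{normalize} $\Sigma$, that is, to arrange $\|G\|_{H^2}=\tau=1$.

An \emph{undirected network with $k$ ports} is an ASPN of the form
\begin{align}
M\dot x=-Lx+Eu,\qquad y=E^\top x.\label{undirected}
\end{align}
Here $M$ is positive diagonal, $L$ is symmetric positive definite with nonpositive off-diagonal entries and a connected graph, and the columns of $E$ are positive multiples of $k$ distinct unit vectors. The corresponding nodes are the \emph{ports}, so inputs and outputs are collocated. We call $M_{xx}$ the \emph{mass} of node $x$ and $\sigma_{xy}:=-L_{xy}$ the \emph{conductance} of edge $xy$. A positive diagonal scaling of the state preserves the form \eqref{undirected}, and can be used to make the columns of $E$ unit vectors.

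\subsection{Reconstruction Problem in \cite{sato}}

A partition of the nodes into $r$ nonempty clusters is described by its characteristic matrix $\Pi\in\{0,1\}^{n\times r}$. We call it a \emph{connected clustering} if each cluster induces a weakly connected subgraph. An ASPN $(A_r,B_r,C_r)$ of order $r$ is \emph{admissible} for $\Pi$ if
\begin{align*}
(\Pi^\top A\Pi)_{ij}=0,\ i\neq j&\ \Longrightarrow\ (A_r)_{ij}=0,\\
(\Pi^\top B)_{ij}=0&\ \Longrightarrow\ (B_r)_{ij}=0,\\
(C\Pi)_{ij}=0&\ \Longrightarrow\ (C_r)_{ij}=0 .
\end{align*}
We denote its transfer function by $G_r$. Problem 0 of \cite{sato} minimizes $\|G-G_r\|_{H^2}$ over the admissible models, and Problem 1 there minimizes it over a subset. An admissible model need not be undirected when the original is.

\begin{remark}
Connectivity of the clusters is what ties the quotient to the original graph. Without it, one could glue together the ends of distant arcs and create almost any pattern. With it, paths remain paths, trees remain trees, and planar graphs remain planar.
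\end{remark}

\section{Problem Setting and Main Results}\label{Sec3}

\begin{framed}
\noindent{\bf Problem}: Estimate $R(\Sigma,\epsilon)$, the least $r$ for which some connected clustering of $\Sigma$ with $r$ clusters has an admissible model with
\[
\|G-G_r\|_{H^2}\leq\epsilon\|G\|_{H^2}.
\]
\end{framed}

\subsection{A size-independent bound}

\begin{theorem}\label{Thm1}
Fix $m$, $p$, and $\epsilon>0$.
\begin{itemize}
\item[(a)] Let $\mathcal N$ be a family of weakly connected ASPNs with $m$ inputs and $p$ outputs whose transfer functions form a totally bounded subset of $H^2$. There is a finite list $\mathcal N_\epsilon\subset\mathcal N$ such that every $\Sigma\in\mathcal N$ has a connected clustering for which a member of $\mathcal N_\epsilon$ is admissible and satisfies $\|G-G_r\|_{H^2}\leq\epsilon$.
\item[(b)] For every $\Theta_0$ there is a finite number $R_0(m,p,\Theta_0,\epsilon)$ such that
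\[
R(\Sigma,\epsilon)\leq R_0(m,p,\Theta_0,\epsilon)
\]
for every weakly connected ASPN with $m$ inputs, $p$ outputs, and $\Theta(\Sigma)\leq\Theta_0$.
\end{itemize}
\end{theorem}

The reduced model in (a) belongs to $\mathcal N$, so it has every property shared by the members of $\mathcal N$. For example, call $\mathcal L$ a Laplacian if $-\mathcal L$ is Metzler with zero row sums, and measure errors after a shift by $\alpha$, as proposed in \cite{sato}.

\begin{corollary}\label{Cor1}
Fix $m,p$ and $\alpha,\gamma,\epsilon>0$. Consider the weakly connected networks $(-\mathcal L-\alpha I,B,C)$ in which $\mathcal L$ is a Laplacian, $B,C\geq0$, and the entries of $B$ and $\mathcal LB$ and the row sums of $C$ have modulus at most $\gamma$. Each has a connected clustering and an admissible model $(-\mathcal L_r-\alpha I,B_r,C_r)$, with $\mathcal L_r$ a Laplacian, whose $H^2$ error is at most $\epsilon$ and whose order is bounded in terms of $m,p,\alpha,\gamma,\epsilon$.
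\end{corollary}
\begin{IEEEproof}
Since $e^{-\mathcal Lt}$ is stochastic, the entries of $g$ and $\dot g$ are bounded by $(1+\alpha)\gamma^2e^{-\alpha t}$. The Arzel\`a--Ascoli theorem gives total boundedness, and Theorem \ref{Thm1}(a) applies.
\end{IEEEproof}

\subsection{A second-order barrier}

For $N\geq2$, let $\Sigma_N$ be the network \eqref{undirected} on the nodes $0,\ldots,N$ with $E=(e_0,e_N)$ and
\begin{align*}
x^\top Lx&=x_0^2+x_N^2+N\sum_{j=1}^N(x_j-x_{j-1})^2,\\
x^\top Mx&=x_0^2+x_N^2+\frac1N\sum_{j=1}^{N-1}x_j^2 .
\end{align*}
This is the usual difference model of a uniform bar joining two bodies, each of which is heated, measured, and cooled by the environment. Its transfer function is denoted by $G_N$.

\begin{theorem}\label{Thm2}
There is an absolute constant $c_0>0$ such that, for $r\leq N/2$,
\begin{align}
\|G_N-H\|_{H^2}\geq c_0r^{-2}\label{barrier}
\end{align}
whenever $H$ is the transfer function of
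\begin{itemize}
\item[(a)] an admissible model for a connected clustering of $\Sigma_N$ with $r$ clusters, or
\item[(b)] an undirected network with two ports and $r$ nodes, on any graph.
\end{itemize}
On the other hand, for $0<\epsilon\leq1/2$, some unconstrained stable system of order $O(\log^2(1/\epsilon))$ has error at most $\epsilon$. The quantities $\|G_N\|_{H^2}$, $1/\|G_N\|_{H^2}$, and $\Theta(\Sigma_N)$ are $O(1)$.
\end{theorem}

The next theorem shows that the bar is essentially the worst undirected tree.

\begin{theorem}\label{Thm3}
Let $0<\epsilon\leq1/2$ and $\Theta_0\geq1$. Let $\Sigma$ be an undirected network with $k$ ports, $n$ nodes, $n-1+b$ edges, and $\Theta(\Sigma)\leq\Theta_0$.
\begin{itemize}
\item[(a)] $R(\Sigma,\epsilon)\lesssim(k+b)\,\epsilon^{-1/2}\log^4(\Theta_0/\epsilon)$.
\item[(b)] If $k=1$, then $R(\Sigma,\epsilon)\lesssim\log^2(\Theta_0/\epsilon)$ for every $b$.
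\end{itemize}
Both bounds are attained by undirected reduced networks with $k$ ports. Conversely, there are absolute constants $\Theta_*,\epsilon_*>0$ such that
\begin{itemize}
\item[(c)] for all $k\geq2$ and $\epsilon\leq\epsilon_*$, some undirected network on a path, with $k$ ports and $\Theta\leq\Theta_*$, has $R\gtrsim k\epsilon^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{remark}
The upper bounds need the reconstruction of the weights. Aggregating $\Sigma_N$ along a connected clustering gives $(\Pi^\top M\Pi,\Pi^\top L\Pi,\Pi^\top E)$, a path whose conductances all equal $N$. For $z=(1,-1)^\top$ this model has $z^\top G_r(1)z\leq(r-1)/N$, while $z^\top G_N(1)z\geq2/5$ by \eqref{bar2} below. Its error is therefore at least $1/10$ for all $r\leq N/5$.
\end{remark}

\section{Theoretical Analysis}\label{Sec4}

\subsection{Proof of Theorem \ref{Thm1}}

We use the graph minor theorem of Robertson and Seymour for labelled directed graphs \cite{rs23}, in the special case of a finite label set.

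\begin{proposition}[\cite{rs23}]\label{RS}
Let $\mathcal G_1,\mathcal G_2,\ldots$ be finite directed graphs whose nodes are labelled from a fixed finite set. There are $i<j$ and disjoint node sets $V_x$ of $\mathcal G_j$, indexed by the nodes $x$ of $\mathcal G_i$, such that
\begin{enumerate}
\item each $V_x$ induces a weakly connected subgraph and contains a node with the same label as $x$;
\item for each arc $x\to y$ of $\mathcal G_i$, some arc of $\mathcal G_j$ goes from $V_x$ to $V_y$.
\end{enumerate}
\end{proposition}

Label node $x$ of an ASPN by the supports of row $x$ of $B$ and of column $x$ of $C$. There are $2^{m+p}$ labels.

Suppose that (a) fails. We can then choose $\Sigma^1,\Sigma^2,\ldots\in\mathcal N$ recursively so that the list $\{\Sigma^1,\ldots,\Sigma^{j-1}\}$ does not have the required property for $\Sigma^j$. By total boundedness, we may pass to an infinite subsequence whose transfer functions are pairwise within $\epsilon$.

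Apply Proposition \ref{RS} to this subsequence. Since $\Sigma^j$ is weakly connected, we can add its unused nodes one at a time to adjacent sets $V_x$ until these sets form a connected clustering $\Pi$. The off-diagonal entries of $\Pi^\top A\Pi$ and all entries of $\Pi^\top B$ and $C\Pi$ are sums of nonnegative terms. By 1) and 2), they are positive wherever the corresponding entries of $\Sigma^i$ are. Hence $\Sigma^i$ is admissible for $\Pi$ and has error at most $\epsilon$. This contradicts the choice of $\Sigma^j$ and proves (a).

For (b), note that normalization does not change $R(\Sigma,\epsilon)$. Let $\Sigma$ be normalized with $\Theta\leq\Theta_0$, and extend $g$ by zero to $t<0$. Plancherel's identity and $|e^{\ii x}-1|^2\leq4|x|^{1/2}$ give
\[
\int_{\mathbb R}\|g(t+h)-g(t)\|_\F^2\,dt\leq4\Theta_0|h|^{1/2}.
\]
Moreover, $\int_T^\infty\|g\|_\F^2\,dt\leq T^{-1/2}$ and $\|G\|_{H^2}=1$. By the Kolmogorov--Riesz compactness theorem, these impulse responses form a totally bounded subset of $L^2$. Take for $R_0$ the largest order in the list supplied by (a). \hfill$\Box$

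\subsection{An inequality for undirected two-port networks}

The barrier comes from an inequality that involves the number of nodes and is an equality for the bar. It is a two-terminal counterpart of the thermodynamic uncertainty relation and its refinement by cycle length \cite{barato,pietzonka}. The comparison of a current with its traffic in the proof is borrowed from that subject.

Fix $\theta>0$ and $\kappa\neq0$. For a symmetric $2\times2$ matrix function $Y(s)$, define
\begin{align*}
F(s)&:=Y_{11}(s)+Y_{22}(s)+2Y_{12}(s)\cosh(\theta+\kappa(s-1)),\\
J&:=-2Y_{12}(1)\sinh\theta,\qquad \Phi(Y):=-\frac{F''(1)}{\kappa^2J}.
\end{align*}

\begin{lemma}\label{Lem1}
Let $Y$ be the inverse of the transfer function of an undirected network with two ports and at most $\ell+1$ nodes. Then $J>0$ and
\begin{align}
\Phi(Y)\geq\frac1{\ell\tanh(\theta/\ell)}.\label{tur}
\end{align}
If the graph is a path, it suffices that the distance between the ports be at most $\ell$.
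\end{lemma}
\begin{IEEEproof}
Scale the state so that $E$ consists of unit vectors, and put $K(s):=sM+L$. Let
\[
\xi(s):=(1,e^{-\theta-\kappa(s-1)})^\top,\qquad\eta:=(1,e^\theta)^\top,
\]
and define $v(s)$ and $w$ by
\begin{align}
K(s)v(s)=EY(s)\xi(s),\qquad K(1)w=EY(1)\eta.\label{vw}
\end{align}
Then $E^\top v=\xi$ and $E^\top w=\eta$. From now on, a dot denotes $d/ds$, everything is evaluated at $s=1$, and products and quotients of vectors are entrywise.

The non-port block of $K$ has a nonnegative inverse, and the graph is connected. Hence the map from port values to solutions is order preserving, and $v,w>0$. Since $\xi\leq\eta\leq e^{2\theta}\xi$, the vector $\varphi:=\frac12\log(w/v)$ takes values in $[0,\theta]$. It equals $0$ at port 1 and $\theta$ at port 2. The vector $a:=\dot v/v$ equals $0$ at port 1 and $-\kappa$ at port 2.

Orient each edge $e=xy$ so that $\varphi_y\geq\varphi_x$, write $\Delta_e$ for the difference along $e$, and set
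\[
j_e:=\sigma_e(w_yv_x-w_xv_y),\quad t_e:=\sigma_e(w_yv_x+w_xv_y).
\]
Then $j_e=t_e\tanh\Delta_e\varphi\geq0$. The net outflow of $j$ at $x$ is $w_x(Kv)_x-v_x(Kw)_x$. By \eqref{vw}, it is zero off the ports and equals $J$ at port 1. Thus $j$ is a flow of value $J$ from port 1 to port 2. Also $J>0$, because $K^{-1}$ is entrywise positive and therefore $Y_{12}<0$.

Next, we claim that
\begin{align}
D:=\sum_et_e(\Delta_ea)^2=-F''(1).\label{DF}
\end{align}
Expanding entry by entry, we find
\[
D=2(wa)^\top K(va)-(wa^2)^\top Kv-(va^2)^\top Kw .
\]
Let $\Lambda:={\rm diag}(0,-\kappa)$, so that $\dot\xi=\Lambda\xi$. Differentiate the first equation of \eqref{vw} once and multiply by $(wa)^\top$. Then differentiate it twice and multiply by $w^\top$. This gives
\begin{align*}
(wa)^\top K\dot v&=\eta^\top\Lambda(\dot Y+Y\Lambda)\xi-w^\top M\dot v,\\
2w^\top M\dot v&=\eta^\top(\ddot Y+2\dot Y\Lambda)\xi .
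\end{align*}
Consequently,
\[
D=\eta^\top\bigl(2\Lambda\dot Y-2\dot Y\Lambda+2\Lambda Y\Lambda-\Lambda^2Y-Y\Lambda^2-\ddot Y\bigr)\xi .
\]
Since $F(s)=\eta^\top e^{-(s-1)\Lambda}Y(s)e^{(s-1)\Lambda}\xi(1)$, this is \eqref{DF}.

Because $j$ is a flow, $\sum_ej_e\Delta_ea=-\kappa J$. The Cauchy--Schwarz inequality yields
\begin{align}
\kappa^2J^2\leq D\sum_e\frac{j_e^2}{t_e}=D\sum_ej_e\tanh\Delta_e\varphi.\label{CS}
\end{align}
The values of $\varphi$ divide $[0,\theta]$ into at most $\ell$ gaps, of lengths $d_i$. The edges that cross a given gap all cross it upward, so they carry total flow $J$. As $\tanh$ is subadditive and concave on $[0,\infty)$,
\[
\sum_ej_e\tanh\Delta_e\varphi\leq J\sum_i\tanh d_i\leq J\ell\tanh(\theta/\ell).
\]
Together with \eqref{DF} and \eqref{CS}, this proves \eqref{tur}.

On a path, $v$ and $w$ are proportional on the part beyond either port. Hence $\varphi$ is constant there, and only the nodes between the ports contribute new values.
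\end{IEEEproof}

\subsection{Proof of Theorem \ref{Thm2}}

We first collect estimates for the bar that are uniform in $N$. Since $x_j^2\leq2x^\top Lx$ for every $j$, we have $M\preceq3L$. Thus $G_N(s)=E^\top(sI+S)^{-1}E$ with $S:=M^{-1/2}LM^{-1/2}\succeq I/3$, and
\begin{align}
\|g(t)\|_2\leq e^{-t/3},\qquad\|G_N(s)\|_2\leq|s+1/3|^{-1}\label{bar1}
\end{align}
for ${\rm Re}\,s\geq0$. Put $Y_N:=G_N^{-1}$. The number $\xi^\top Y_N(1)\xi$ is the minimum of $x^\top(M+L)x$ subject to $E^\top x=\xi$. Testing with the linear interpolant gives
\begin{align}
Y_N(1)\preceq5I,\qquad G_N(1)\succeq I/5.\label{bar2}
\end{align}
The last sentence of the theorem follows from \eqref{point}, \eqref{bar1}, and \eqref{bar2}.

On the disk $\mathbb D:=\{|s-1|\leq1/2\}$ we have ${\rm Re}\,(s+\lambda)^{-1}\geq\frac29(1+\lambda)^{-1}$ for $\lambda>0$. The Hermitian part of $G_N(s)$ is therefore at least $\frac2{45}I$, and
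\begin{align}
\|Y_N(s)\|_2\leq23\qquad(s\in\mathbb D).\label{bar3}
\end{align}

Let $\theta_N(s):=2N\,{\rm arsinh}(\sqrt s/(2N))$, and choose
\[
\theta:=\theta_N(1)\in[0.9,1],\qquad\kappa:=\theta_N'(1)\in[0.4,0.5].
\]
The vectors $(e^{\pm j\theta_N(s)/N})_j$ satisfy the non-port equations of the bar. In the notation of Lemma \ref{Lem1}, it follows that $v_j=e^{-j\theta/N}$, $w_j=e^{j\theta/N}$, and $a_j=-j\kappa/N$. Hence $D=2\kappa^2\cosh(\theta/N)$ and
\begin{align}
J=2N\sinh\frac\theta N\geq2,\qquad\Phi(Y_N)=\frac1{N\tanh(\theta/N)}.\label{bar4}
\end{align}
In particular,
\begin{align}
(G_N)_{12}(1)=\frac J{2\sinh\theta\,\det Y_N(1)}\geq\frac1{30}.\label{bar5}
\end{align}

The clusters in (a) are intervals. Thus (a) is a special case of the following situation, which we also need later:
\begin{itemize}
\item[(a$'$)] $H$ comes from an ASPN with a tridiagonal state matrix, input $i$ and output $i$ involve only node $x_i$ for $i=1,2$, and $|x_1-x_2|\leq r-1$.
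\end{itemize}
We prove \eqref{barrier} in cases (a$'$) and (b). Let $\delta:=\|G_N-H\|_{H^2}$. We may assume that $\delta$ is below a small absolute constant. By \eqref{point},
\begin{align}
\|G_N(s)-H(s)\|_\F\leq\delta\qquad(s\in\mathbb D).\label{close}
\end{align}
By \eqref{bar2} and \eqref{bar5}, $H(1)$ is invertible and has positive entries.

In case (a$'$), it follows that $x_1$ and $x_2$ are distinct nodes of one strongly connected component. Deleting the other components does not change $H$. The remaining state matrix is irreducible, tridiagonal, Metzler, and Hurwitz, so it has the form $-M_r^{-1}L_r$ with $M_r,L_r$ as in \eqref{undirected}. Thus $H=D_1ZD_2$, where $D_1,D_2$ are positive diagonal and $Z$ belongs to an undirected two-port network on a path.

The function $\tilde H:=(D_1D_2)^{1/2}Z(D_1D_2)^{1/2}$ belongs to an undirected two-port network on the same path. It has the same diagonal as $H$, and
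\[
\tilde H_{12}(s)=\Bigl(\frac{H_{21}(1)}{H_{12}(1)}\Bigr)^{1/2}H_{12}(s)=(1+O(\delta))H_{12}(s)
\]
by \eqref{bar5} and \eqref{close}. In case (b), put $\tilde H:=H$.

In both cases $\tilde H-G_N=O(\delta)$ on $\mathbb D$. By \eqref{bar3}, also $\tilde H^{-1}-Y_N=O(\delta)$ on $\mathbb D$. Cauchy's estimates give the same bound for the first two derivatives at $s=1$. Since $\kappa^2J$ is bounded away from zero for the bar,
\[
\Phi(\tilde H^{-1})-\Phi(Y_N)\lesssim\delta .
\]
Now apply Lemma \ref{Lem1} with $\ell=r$. Using \eqref{bar4} and $1+x^2/4\leq x\coth x\leq1+x^2/3$ on $(0,1]$, we obtain
\[
\Phi(\tilde H^{-1})-\Phi(Y_N)\geq\frac\theta{4r^2}-\frac\theta{3N^2}\geq\frac\theta{6r^2}.
\]
This proves \eqref{barrier}.

It remains to construct the unconstrained model. By reflection symmetry, the vectors $(1,\pm1)^\top/\sqrt2$ diagonalize $G_N$. Each diagonal entry has the form $\sum_jc_j/(s+\lambda_j)$ with $c_j>0$, $\sum_jc_j=1$, and $\lambda_j\geq1/3$. Let $\delta'$ be a small multiple of $\epsilon$. Dropping the terms with $\lambda_j>\delta'^{-2}$ costs at most $\delta'$ in $H^2$. Lemma \ref{Lem2}(a) below reduces the rest to $O(\log^2(1/\delta'))$ terms at a cost $O(\delta')$. \hfill$\Box$

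\begin{remark}
The exponent $2$ recalls the theorem of Sheng and Suzuki that splitting methods with positive coefficients have order at most two \cite{sheng,suzuki}. Indeed, the chain matrix of a ladder circuit is such a splitting. That theorem concerns Taylor order conditions, whereas \eqref{barrier} bounds the distance to all models of a given size, including undirected ones that are not ladders.
\end{remark}

\subsection{Proof of Theorem \ref{Thm3}(c)}

Take $h:=\lfloor k/2\rfloor$ copies of $\Sigma_N$ with $N\geq2k\epsilon^{-1/2}$. If $k$ is odd, add a one-node network with transfer function $1/(s+1)$. Let $G^0$ be the block diagonal transfer function of this collection. Join the pieces in a row by adding terms $\sigma(x_i-x_j)^2$ to $x^\top Lx$. Choose $\sigma\in(0,1]$ so small that the resulting transfer function satisfies $\|G-G^0\|_{H^2}\leq\epsilon$.

The bounds \eqref{bar1} remain valid for $G$, and the argument for \eqref{bar2} gives $G(1)\succeq I/7$. Hence $\sqrt{2k}/7\leq\|G\|_{H^2}\leq\sqrt{3k/2}$ and $\Theta=O(1)$.

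Consider a clustering and a model that attain $r=R(\Sigma,\epsilon)$. We may assume $r\leq k\epsilon^{-1/2}\leq N/2$. If $r_i$ clusters meet the $i$th bar, then $\sum_ir_i\leq r+h$. The $i$th diagonal block of $G_r$ satisfies (a$'$) with $r_i$ in place of $r$. By \eqref{barrier} and convexity,
\[
4k\epsilon^2\geq\|G^0-G_r\|_{H^2}^2\geq c_0^2\sum_{i=1}^hr_i^{-4}\geq c_0^2h\Bigl(\frac h{r+h}\Bigr)^4 .
\]
Thus $r+h\gtrsim k\epsilon^{-1/2}$, which gives the claim for small $\epsilon$. \hfill$\Box$

\section{Algorithm for Undirected Networks}\label{Sec5}

This section proves Theorem \ref{Thm3}(a) and (b). Fix $0<\delta\leq1/2$ and a frequency band $[\omega_0,\omega_1]$, to be chosen at the end.

\subsection{Loads}

A \emph{load with $d$ poles} is a function
\[
f(s)=f_0+f_1s+\sum_{j=1}^d\frac{c_js}{s+\lambda_j}
\]
with $f_0\geq0$, $f_1>0$, $c_j>0$, and distinct $\lambda_j>0$. For $\omega>0$, checking term by term gives
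\begin{align}
\begin{split}
&f(\omega)\leq{\rm Re}\,f(\ii\omega)+{\rm Im}\,f(\ii\omega),\quad|f(\ii\omega)|\leq2f(\omega),\\
&f(\omega)\leq f(\omega')\leq2f(\omega)\quad\text{for }\omega\leq\omega'\leq2\omega .
\end{split}\label{load}
\end{align}

We need two facts about loads, both proved in the Appendix. The first is a standard quadrature argument. The second combines Foster and Cauer synthesis and is essentially Duarte's inverse eigenvalue theorem for trees \cite{duarte}.

\begin{lemma}\label{Lem2}
(a) Let $y(s)=\sum_jc_j/(s+\lambda_j)$ with $c_j>0$ and $0<\lambda_-\leq\lambda_j\leq\lambda_+$. There is a function $\tilde y$ of the same form, with $O(\log(1/\delta)\log(2\lambda_+/\lambda_-))$ terms, such that $|\tilde y(s)-y(s)|\leq\delta y(|s|)$ for ${\rm Re}\,s\geq0$.

(b) There is a positive integer $P\lesssim\log(1/\delta)\log(\omega_1/(\delta\omega_0))$ such that every load $f$ has an approximating load $\tilde f$, with at most $P$ poles and $\tilde f_0\geq f_0$, satisfying
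\begin{align*}
|\tilde f(\ii\omega)-f(\ii\omega)|&\leq2\delta f(\omega)&&(\omega_0\leq\omega\leq\omega_1),\\
\tilde f(\omega)&\geq f(\omega)/2&&(\omega>0).
\end{align*}
\end{lemma}

\begin{lemma}\label{Lem3}
Let $f$ be a load with $d$ poles. Every rooted tree with $d+1$ nodes can be given positive masses and conductances such that $f$ is the Schur complement of $sM+L$ at the root. Here $L$ is the Laplacian of the tree with $f_0$ added to the root entry.
\end{lemma}

Consider a connected graph with conductances $\sigma_e$ and port matrix $E$, in which each node $x$ carries a load $f_x$. We also allow $f_x=0$ off the ports. Let $K(s)$ be the matrix of the bilinear form
\[
\sum_e\sigma_e\,\Delta_ev\,\Delta_ew+\sum_xf_x(s)v_xw_x,
\]
and call $Z:=E^\top K^{-1}E$ the transfer function of this loaded graph. The \emph{energy} at $\omega>0$ is $\|v\|^2:=v^*K(\omega)v$. By \eqref{load},
\begin{align}
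\|v\|^2\leq\sqrt2\,|v^*K(\ii\omega)v|,\label{coercive}
\end{align}
and the same holds when both sides are restricted to part of the graph. Combining \eqref{coercive} with the Cauchy--Schwarz inequality, we get
\begin{align}
\|K(\ii\omega)^{-1}E\xi\|^2\leq2\,\xi^*Z(\omega)\xi\qquad(\xi\in\mathbb C^k).\label{energy}
\end{align}

\subsection{The construction}

{\it Step 1: Eliminate the hanging trees.}
Scale the state by the positive vector $L^{-1}E\mathbf 1$. The row sums of $L$ are then positive at the ports and zero elsewhere. Delete non-port leaves repeatedly, and call the remaining graph the \emph{core}. The deleted nodes form trees hanging from the core.

Suppose a tree $T$ is attached to a core node $x$ by an edge $xy$ of conductance $\sigma$. Eliminating $T$ contributes
\[
\sigma-\sigma^2e_y^\top(sM_T+L_T)^{-1}e_y
\]
at $x$, where $M_T,L_T$ are principal submatrices. This vanishes at $s=0$, because $L_T\mathbf 1=\sigma e_y$. By the spectral theorem, it is a sum of at most $|T|$ terms $cs/(s+\lambda)$ with $c,\lambda>0$. Hence $G$ is the transfer function of the loaded core, and $f_x$ has at most as many poles as there are nodes hanging from $x$.

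Call a core node a \emph{junction} if it is a port or has degree at least three in the core. All leaves of the core are ports, and $\sum_x(\deg x-2)=2b-2$. So there are $O(k+b)$ junctions, joined by $O(k+b)$ possibly closed paths. The non-junction nodes of such a path, if there are any, form a \emph{corridor}.

Place the nodes of each corridor on the real line so that edge $e$ has length $1/\sigma_e$. Regard vectors as piecewise linear functions, and let $\mu_s$ be the measure with weight $f_x(s)$ at node $x$. The energy on a closed interval $S$ of a corridor is
\[
\|v\|_S^2=\int_S|v'|^2dx+\int_S|v|^2d\mu_\omega .
\]

{\it Step 2: Choose a mesh.}
Mark all junctions. Let $q$ be the least integer with $(2/3)^{q-1}\leq\delta^2$. For every corridor and every $\Omega=2^j\omega_0\leq\omega_1$ with $j\geq0$, cut off $q$ \emph{blocks} successively from the left end, and then $q$ from the right end. Each block is the shortest run $S$ of remaining nodes at that end with
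\begin{align}
|S|\,\mu_\Omega(S)\geq1,\label{block}
\end{align}
where $|S|$ is its length. If no such run exists, the remaining nodes form one \emph{incomplete} block and we stop. Nodes left over after $2q$ blocks form the \emph{middle}.

Mark both ends of every block. A \emph{cell} is an interval $I$ between consecutive marked nodes of a corridor, and $I^\circ$ is its interior. With $O(\delta^{-1/2})$ further marks per block, we arrange that
\begin{align}
|I|\,\mu_\Omega(I^\circ)\leq\delta\quad\text{for each cell $I$ in a block for $\Omega$}.\label{cell}
\end{align}

To do so, let $S'$ be the block without the node added last, or the whole block if it is incomplete. Then $|S'|\mu_\Omega(S')<1$. Mark the ends of $S'$, and let $\nu:=\lceil\delta^{-1/2}\rceil$. Mark both ends of every edge of $S'$ containing one of the points that divide $S'$ into $\nu$ equal parts. Also mark every node at which the cumulative load first reaches a multiple of $\mu_\Omega(S')/\nu$. A cell with an interior node now has $|I|\leq|S'|/\nu$ and $\mu_\Omega(I^\circ)\leq\mu_\Omega(S')/\nu$, which gives \eqref{cell}.

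Further marks preserve \eqref{cell}. The total number of marks so far is
\begin{align}
n_0\lesssim(k+b)\,\delta^{-1/2}\log(1/\delta)\log(2\omega_1/\omega_0).\label{marks}
\end{align}

{\it Step 3: Make room for the poles.}
Call a cell \emph{bare} if nothing hangs from its interior nodes. Call it \emph{rich} if its interior nodes split into a left run and a right run, each carrying at least $P$ hanging nodes. In every other cell, mark all interior nodes that carry a tree.

In such a cell, the interior nodes, with at most one exception, carry fewer than $2P$ hanging nodes in total. To see this, take as the exception the node at which the cumulative count first reaches $P$. So each cell receives at most $2P$ new marks, and all cells are now bare or rich.

{\it Step 4: Lump and compress.}
For each unmarked node $z$ in a cell $[x,y]$, move the fractions $(y-z)/(y-x)$ and $(z-x)/(y-x)$ of its load to $x$ and $y$, respectively. Denote the new loads, measures, matrix, and transfer function by $\hat f_x$, $\hat\mu_s$, $\hat K$, and $\hat G$. If $\mathcal I$ denotes linear interpolation at the marked nodes, then
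\begin{align}
\int U\,d\hat\mu_s=\int\mathcal IU\,d\mu_s\label{interp}
\end{align}
for every function $U$ on a corridor. Next, apply Lemma \ref{Lem2}(b) to each $\hat f_x$ with more than $P$ poles, and leave the other loads unchanged. Denote the results by $\tilde f_x$, $\tilde K$, and $G_r$.

{\it Step 5: Form the clusters.}
Assign the left and right runs of each rich cell to its left and right ends. Assign the interior of each bare cell to its left end. For a marked node $x$, contract $x$ and its assigned core nodes to one root. With everything that hangs from them, they form a rooted tree.

Let $d_x$ be the number of poles of $\tilde f_x$. The tree has at least $d_x$ non-root nodes. Indeed, if $x$ borders a rich cell, it has at least $P\geq d_x$ of them. Otherwise all poles of $\hat f_x$ come from trees hanging at $x$, and Step 4 does not increase their number.

Contract leaves into their parents until exactly $d_x$ non-root nodes remain, and realize $\tilde f_x$ by Lemma \ref{Lem3}. Join the roots at the ends of each cell $I$ by the conductance $1/|I|$, and keep the core edges at the junctions. The contracted sets form a connected clustering. The result is an admissible undirected network with $k$ ports, whose matrix $L_r$ is positive definite because the port loads have positive constant terms. Its transfer function is $G_r$, since the interior nodes of the cells carry no load.

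By Step 3, the $d_x$ at the new marks of one former cell sum to at most $3P$. Therefore
\begin{align}
r\lesssim Pn_0.\label{order}
\end{align}

\subsection{Error of the lumping step}

Write $|\xi|_\omega^2:=\xi^*G(\omega)\xi$.

\begin{lemma}\label{Lem4}
We have $\hat G(\omega)\preceq G(\omega)$ for all $\omega>0$. For $\omega\in[\omega_0,\omega_1]$ and $\xi,\eta\in\mathbb C^k$,
\[
|\eta^\top(G-\hat G)(\ii\omega)\xi|\lesssim\delta\,|\eta|_\omega|\xi|_\omega .
\]
\end{lemma}
\begin{IEEEproof}
Solutions of the lumped equations are linear on each cell. For such a function $w$ we have $\mathcal I|w|^2\geq|w|^2$. By \eqref{interp}, its energy in the original core is at most its lumped energy. For real $\xi$,
\[
\xi^\top\hat G(\omega)\xi=\max_w\bigl(2\xi^\top E^\top w-w^\top\hat K(\omega)w\bigr),
\]
and the maximum is attained at such a function. This proves the first claim.

Let $v:=K(\ii\omega)^{-1}E\xi$ and $w:=\hat K(\ii\omega)^{-1}E\eta$. All energies below refer to the original loaded core. By \eqref{energy} and the preceding paragraph, $\|v\|\leq\sqrt2|\xi|_\omega$ and $\|w\|\leq\sqrt2|\eta|_\omega$. Moreover,
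\[
\eta^\top(G-\hat G)(\ii\omega)\xi=\sum_\Gamma\int_\Gamma vw\,d(\hat\mu_{\ii\omega}-\mu_{\ii\omega}),
\]
where $\Gamma$ runs over the corridors. It suffices to bound each term by $O(\delta)\|v\|_\Gamma\|w\|_\Gamma$. Fix $\Gamma$, and use its blocks for the $\Omega$ with $\Omega\leq\omega<2\Omega$.

{\it Estimates on a block.} Let $S$ satisfy \eqref{block}. Comparing with the node of $S$ at which $|v|$ is smallest, we get
\begin{align}
\max_S|v|^2\leq2|S|\,\|v\|_S^2.\label{sup}
\end{align}
The same holds for $w$. Therefore
\begin{align}
\frac1{|S|}\int_S(|v||w'|+|v'||w|)\,dx\leq3\|v\|_S\|w\|_S.\label{mixed}
\end{align}

{\it Decay toward the middle.} Suppose the middle is nonempty. Let $S_j^-$ and $S_j^+$ be the $j$th blocks from the two ends, and let $\mathcal E_j$ be the energy of $v$ on the smallest interval containing both. In each $S=S_j^\pm$, choose a point $z_\pm$ that is not a node and has $|v'(z_\pm)|^2\leq\|v\|_S^2/|S|$. By \eqref{sup}, $|vv'|(z_\pm)\leq\sqrt2\|v\|_S^2$.

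The equation for $v$ reads $v''=v\,\mu_{\ii\omega}$. Multiply it by $\bar v$, integrate by parts on $[z_-,z_+]$, and use \eqref{coercive}. For $j<q$ this gives
\[
\mathcal E_{j+1}\leq2\bigl(\|v\|_{S_j^-}^2+\|v\|_{S_j^+}^2\bigr)\leq2(\mathcal E_j-\mathcal E_{j+1}).
\]
Hence $\mathcal E_q\leq(2/3)^{q-1}\mathcal E_1$, and
\begin{align}
\|v\|_{S_q^\pm}\leq\delta\|v\|_\Gamma.\label{decay}
\end{align}

{\it Splitting the error.} If the middle is empty, put $\chi:=1$. Otherwise let $\chi$ be the continuous function that is $0$ between $S_q^-$ and $S_q^+$, linear on these two blocks, and $1$ elsewhere. In both cases $\chi$ is linear on each cell.

The Wronskian $W:=vw'-v'w$ is constant on edges and jumps by $(\hat f_x-f_x)(\ii\omega)v_xw_x$ at node $x$. Using \eqref{interp} for $\chi vw$ and summation by parts for $(1-\chi)vw$, we obtain
\begin{align}
\int_\Gamma vw\,d(\hat\mu_{\ii\omega}-\mu_{\ii\omega})=\int_\Gamma(\mathcal IU-U)\,d\mu_{\ii\omega}+\int_\Gamma\chi'W\,dx,\label{split}
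\end{align}
where $U:=\chi vw$. By \eqref{mixed} and \eqref{decay}, the last integral has modulus at most $6\delta\|v\|_\Gamma\|w\|_\Gamma$.

Only interior nodes of cells inside blocks contribute to the other integral on the right of \eqref{split}. On such a cell $I$, the difference $|\mathcal IU-U|$ is at most $|I|$ times the total variation of $U'$ on $I^\circ$. Also $|I|\,|\mu_{\ii\omega}|(I^\circ)\leq4\delta$ by \eqref{load} and \eqref{cell}. Since $\chi$ and $w$ are linear on $I$, we have on $I^\circ$
\[
U''=\chi vw\,\mu_{\ii\omega}+2\chi v'w'+2\chi'(vw'+v'w).
\]
By \eqref{load}, \eqref{mixed}, and the Cauchy--Schwarz inequality, these total variations sum to $O(\|v\|_\Gamma\|w\|_\Gamma)$. The integral is therefore $O(\delta)\|v\|_\Gamma\|w\|_\Gamma$, as required.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{Thm3}(a) and (b)}

Lemma \ref{Lem2}(b) gives $\tilde K(\omega)\succeq\hat K(\omega)/2$. By Lemma \ref{Lem4},
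\begin{align}
G_r(\omega)\preceq2\hat G(\omega)\preceq2G(\omega)\qquad(\omega>0).\label{dom}
\end{align}
Let $\omega\in[\omega_0,\omega_1]$, $v:=\hat K(\ii\omega)^{-1}E\xi$, and $w:=\tilde K(\ii\omega)^{-1}E\eta$. By Lemma \ref{Lem2}(b), \eqref{energy}, and \eqref{dom},
\[
|\eta^\top(\hat G-G_r)(\ii\omega)\xi|\leq2\delta\sum_x\hat f_x(\omega)|v_x||w_x|\lesssim\delta|\eta|_\omega|\xi|_\omega .
\]
With Lemma \ref{Lem4}, this shows that $(G-G_r)(\ii\omega)=G(\omega)^{1/2}XG(\omega)^{1/2}$ with $\|X\|_2\lesssim\delta$. H\"older's inequality for Schatten norms gives
\begin{align}
\|(G-G_r)(\ii\omega)\|_\F\lesssim\delta\|G(\omega)\|_\F.\label{band}
\end{align}

The transfer function of any undirected network has the form $Z(s)=\sum_jR_j/(s+\lambda_j)$ with $R_j\succeq0$. Thus $Z(\ii\omega)=Z_1-\ii Z_2$ with $Z_1,Z_2\succeq0$ and $Z(\omega)\preceq Z_1+Z_2\preceq2Z(\omega)$. It follows that
\[
\|Z(\omega)\|_\F/\sqrt2\leq\|Z(\ii\omega)\|_\F\leq2\|Z(\omega)\|_\F .
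\]
Apply this to $G$ and $G_r$. By \eqref{dom} and \eqref{band}, the ratio $\|(G-G_r)(\ii\omega)\|_\F/\|G(\ii\omega)\|_\F$ is $O(\delta)$ for $\omega_0\leq|\omega|\leq\omega_1$ and $O(1)$ for all $\omega\neq0$.

Now normalize $\Sigma$, and choose $\omega_0:=\delta^6$ and $\omega_1:=\Theta_0^2\delta^{-4}$. The frequencies $|\omega|>\omega_1$ contribute at most $\Theta_0\omega_1^{-1/2}=\delta^2$ to $\|G\|_{H^2}^2$. For the low frequencies, split $g$ at time $T:=\delta^{-4}$. The late part has $L^2$ norm at most $T^{-1/4}=\delta$, and the Fourier transform of the early part is bounded by $T^{1/2}$. So the frequencies $|\omega|<\omega_0$ contribute $O(\delta^2+\omega_0T)=O(\delta^2)$.

We conclude that $\|G-G_r\|_{H^2}\lesssim\delta$. Taking $\delta$ to be a small multiple of $\epsilon$ in \eqref{marks} and \eqref{order} proves (a).

For (b), eliminate all nodes except the port. By the spectral theorem, the Schur complement of $sM+L$ is a load with $f_0>0$ and at most $n-1$ poles. Compress it as in Step 4 to $d\leq\min(P,n-1)$ poles. Contract a spanning tree rooted at the port to $d+1$ nodes, and apply Lemma \ref{Lem3}. The error analysis above holds with $\hat G=G$, and $r\leq P+1$. \hfill$\Box$

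\section{Concluding Remarks}\label{Sec6}

For fixed numbers of inputs and outputs and a bounded time--bandwidth product, the reconstruction problem of \cite{sato} has accurate solutions on boundedly many connected clusters, however large the network is. The convergence can nevertheless be slow. For undirected networks with collocated ports, one port needs only polylogarithmically many clusters, while two ports on a path can already need of the order of $\epsilon^{-1/2}$. No better optimization algorithm can remove this gap.

The main limitation is that Theorem \ref{Thm1} gives neither a value of $R_0$ nor a way to compute the finite list. We do not know whether $R_0$ is polynomial in $1/\epsilon$, even for undirected networks when the number of cycles is unrestricted. The logarithmic factors in Theorem \ref{Thm3} have not been optimized.

\appendix

\subsection{Proof of Lemma \ref{Lem2}}

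For (a), group the $\lambda_j$ into dyadic intervals. It suffices to treat one interval $[\lambda_0,2\lambda_0]$ with $O(\log(1/\delta))$ terms. By Carath\'eodory's theorem for cones, there are weights $\tilde c_j\geq0$, at most $d$ of them nonzero, such that $\sum_j\tilde c_j\lambda_j^i=\sum_jc_j\lambda_j^i$ for $0\leq i<d$.

Put $\lambda_*:=3\lambda_0/2$. The function $1/(s+\lambda)$ is a polynomial in $\lambda$ of degree less than $d$ plus the remainder
\[
\Bigl(\frac{\lambda_*-\lambda}{s+\lambda_*}\Bigr)^d\frac1{s+\lambda}.
\]
For ${\rm Re}\,s\geq0$, the remainder has modulus at most $\sqrt2\,3^{-d}/(|s|+\lambda)$. The two sets of weights have the same sum, and $|s|+\lambda$ varies by at most a factor of two on the interval. Hence $|\tilde y(s)-y(s)|\leq5\cdot3^{-d}y(|s|)$, and $d=O(\log(1/\delta))$ suffices.

For (b), replace $cs/(s+\lambda)$ by $c$ if $\lambda<\delta\omega_0$, and by $cs/\lambda$ if $\lambda>\omega_1/\delta$. Both replacements increase the term for $s>0$. At $s=\ii\omega$ with $\omega$ in the band, they change it by at most $\sqrt2\,\delta c\omega/(\omega+\lambda)$. The remaining pole terms sum to $sy(s)$ with $y$ as in (a). Replacing this sum by $s\tilde y(s)$ gives all the claims. \hfill$\Box$

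\subsection{Proof of Lemma \ref{Lem3}}

We use induction on $d$. Give the root the mass $f_1$, which settles the case $d=0$. Otherwise distribute the $d$ pole terms among the children of the root, giving each child as many terms as its subtree has nodes.

Suppose a child receives $y(s)=\sum_{j=1}^{d'}c_js/(s+\lambda_j)$. Join it to the root by the conductance $\sigma:=\sum_jc_j$. The function
\[
\sigma-y(s)=\sum_{j=1}^{d'}\frac{c_j\lambda_j}{s+\lambda_j}
\]
has a negative derivative between consecutive poles. It therefore has exactly $d'-1$ zeros, all simple and negative, and its reciprocal has negative residues there. The reciprocal grows linearly at infinity with a positive coefficient. Hence
\[
f^\sharp:=\frac{\sigma^2}{\sigma-y}-\sigma
\]
is a load with $d'-1$ poles and $f^\sharp(0)=0$. By induction, it can be realized on the subtree of the child. Eliminating that subtree contributes $\sigma-\sigma^2/(\sigma+f^\sharp)=y$ at the root. Summing over the children gives $f$. \hfill$\Box$

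\end{document}
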